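\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,booktabs,enumerate,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\hB}{\widehat{\beta}_{\rm OLS}}
\newcommand{\tB}{\widetilde{\beta}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\col}{col}

\begin{document}
\title{\bf Sharp Size Bounds for Core-Elements\\ in Least Squares Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The core-elements method approximates least squares by keeping individual elements of an $n\times p$ predictor matrix instead of whole rows. We ask how many elements must be kept to achieve a $(1+\epsilon)$-relative error for every response or, equivalently, to inflate no variance by more than $1+\epsilon$. A linear change of the predictors is allowed before selection, and the kept elements are not reweighted. For small $\epsilon$ and large $p$, we show that every full-rank design permits the removal of a fraction $\{1-o(1)\}(6\epsilon/\pi)^{1/3}$ of its elements, whatever its condition number. Row selection can in general remove only a fraction $\epsilon$. For designs in which no direction concentrates on few rows, we determine the whole worst-case trade-off: a fraction $\rho$ of the elements asymptotically retains the fraction $E(g^2;|g|>t)$ of the information in every direction, where $g$ is standard normal and $\pr(|g|>t)=\rho$. Neither result can be improved, even by arbitrary sparse $n\times p$ matrices. For fixed $p$ and uncorrelated normal scale mixtures with identical marginals, the original core-elements rule is asymptotically optimal in this sense at every sampling fraction. It does not always maximize the trace of the information, even for normal predictors. Our constructions for general designs do not run in input-sparsity time.
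\end{abstract}

\noindent{\it Keywords:} Coresets, Linear model, Minimax efficiency, Sparse matrix, Subset selection.

\section{Introduction}
Subset selection replaces a large regression problem by a smaller one. Most methods keep $r$ of the $n$ observations, chosen at random or by an optimality criterion (Ma et al., 2015; Wang et al., 2019; Yang et al., 2026). Their limitation is well understood. In the worst case, a fraction $r/n$ of the rows carries only the same fraction of the information.

Li et al.\ (2022) proposed to select elements instead. Their core-elements method keeps the $r$ elements of largest magnitude in each column of the predictor matrix $X$, sets the others to zero to obtain $X^*$, and uses the unbiased estimator $(X^{*\top}X)^{-1}X^{*\top}y$. In their experiments it beats row selection with the same number of elements, even for dense designs. They prove a $(1+\epsilon)$-relative error bound when $\|X-X^*\|_2/\|X\|_2$ is below a threshold. This threshold decays with the fourth power of the condition number and also depends on the response.

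Their work leaves two basic questions open. How many elements does a $(1+\epsilon)$-relative error actually require? Is keeping the largest elements the best use of a given budget? We study both questions for guarantees that hold for all responses at once. Our contributions are the following three.

\begin{enumerate}[(1)]
\item We prove a cube-root law for arbitrary designs. When $\epsilon$ is small and $p$ is large, the column space of every full-rank $X$ has an orthonormal basis from which a fraction $\{1-o(1)\}(6\epsilon/\pi)^{1/3}$ of the elements can be deleted, with $(1+\epsilon)$-relative error for every response. The exponent and the constant are optimal.

\item We obtain the exact worst-case efficiency at every fixed sampling fraction for delocalized designs, in which no direction concentrates on $n/p$ rows. Normal predictors are asymptotically least favourable. After a change of basis, half of the elements retain about $93\%$ of the information in every direction, and a tenth retain about $44\%$. For the determinant criterion and large $p$, the same efficiency is attained on every design.

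\item We show that the rule of Li et al.\ (2022), without modification, asymptotically has the smallest worst-case error among all $n\times p$ matrices with the same number of non-zero elements. This holds for fixed $p$ and a class of uncorrelated predictors that includes normal, heavy-tailed and zero-inflated ones. We also show that the corresponding statement for the trace of the information is false.
\end{enumerate}

The first two results concern the size of the selection. They use a change of basis whose construction costs more than a single least squares fit.

Section~\ref{sec:back} reviews earlier work. Section~\ref{sec:main} gives the construction and its guarantees, and Section~\ref{sec:opt} gives the matching lower bounds. Proofs are collected in the supplementary material.

\section{Background}\label{sec:back}
We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The number of non-zero elements of $Z$ is $\nnz(Z)$, and $P_Z$ is the orthogonal projector onto its column space $\col(Z)$. The element-wise product is $\odot$. For an index set $J$, the vector $x_J$ agrees with $x$ on $J$ and vanishes elsewhere. The leverage scores of a subspace are the diagonal elements of its projector.

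\subsection{Row Selection}
Consider the model $y=X\beta+\varepsilon$. Here $X\in\RR^{n\times p}$ has full column rank, and the errors are uncorrelated with mean zero and variance $\sigma^2>0$. Let $\hB$ be the ordinary least squares estimator.

If all leverage scores of $\col(X)$ equal $p/n$, the relative information matrix of any $r$ rows has trace $rp/n$. Some direction then has efficiency at most $r/n$. By Lemma~\ref{lem:equiv} below, a row subset with $(1+\epsilon)$-relative error for all responses must contain at least $n/(1+\epsilon)$ rows; see also Boutsidis et al.\ (2013). Much smaller random subsets suffice if the guarantee is needed only with high probability for one response. For estimation of $\beta$, Wang et al.\ (2023) proved lower bounds for sampling methods and improved on them by averaging suitable groups of rows.

\subsection{Element-wise Selection}
Element-wise sampling usually aims to approximate a given matrix in spectral norm (Achlioptas and McSherry, 2007; Braverman et al., 2021). The resulting bounds are useful when the matrix has low stable rank or is numerically sparse. They exceed $np$ for an orthonormal matrix whose elements all have the same magnitude.

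The exponent $1/3$ already appears in Remark~3 of Li et al.\ (2022), for independent uniform elements. Their argument passes through the Frobenius norm and certifies a removable fraction of order at most $(\epsilon/p)^{1/3}$. Table~\ref{tab:compare} compares these results with ours.

\begin{table}[ht]
\centering\small
\caption{Fraction of elements kept for a $(1+\epsilon)$-relative error. The number $\rho_\epsilon$ is defined in \eqref{eq:rhoeps}. Theorems~\ref{th:all} and~\ref{th:curve} use a change of basis and require large $p$.}
\label{tab:compare}
\medskip
\begin{tabular}{lll}
\toprule
Method & Designs & Fraction kept\\
\midrule
Any row subset & Equal leverage scores & At least $1/(1+\epsilon)$\\
Bound of Li et al.\ (2022) & Independent uniform elements & $1-O\{(\epsilon/p)^{1/3}\}$\\
Theorem~\ref{th:all}, small $\epsilon$ & All & $1-\{1-o(1)\}(6\epsilon/\pi)^{1/3}$\\
Theorem~\ref{th:curve}, any fixed $\epsilon$ & Delocalized & $\rho_\epsilon+o(1)$\\
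Any sparse matrix (Theorem~\ref{th:opt}) & Normal, $n\to\infty$ & At least $\rho_\epsilon-o(1)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Core-Elements of Optimal Size}\label{sec:main}
\subsection{Problem Setup}
For $Z\in\RR^{n\times p}$ with $Z^\top X$ invertible, define
\[
\tB=(Z^\top X)^{-1}Z^\top y,\qquad
\eff(Z)=\min_{b\ne0}\frac{\|P_XZb\|^2}{\|Zb\|^2}.
\]
We set $\eff(Z)=0$ when $Z^\top X$ is singular. Thus $\tB$ is an instrumental variable estimator, and $\eff(Z)$ is the squared cosine of the largest principal angle between $\col(Z)$ and $\col(X)$. This one number governs both the approximation error and the variance. The next lemma is a form of the classical formula for the norm of an oblique projector (Szyld, 2006).

\begin{lemma}\label{lem:equiv}
If $Z^\top X$ is invertible and $\epsilon>0$, the following are equivalent.
\begin{enumerate}[(a)]
\item $\|y-X\tB\|^2\le(1+\epsilon)\|y-X\hB\|^2$ for every $y\in\RR^n$.
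\item $\var(\tB)\preceq(1+\epsilon)\var(\hB)$.
\item $\eff(Z)\ge1/(1+\epsilon)$.
\end{enumerate}
Moreover, if $U$ is an orthonormal basis of $\col(X)$ and $\|L\|_2<1$, then $\eff(U-L)\ge1-\|L\|_2^2$.
\end{lemma}

An \emph{unweighted selection} of size $s$ is a matrix
\[
X^*=S\odot(XT),
\]
where $T$ is invertible and $S\in\{0,1\}^{n\times p}$ has $s$ ones. Taking $Z=X^*$ amounts to computing a core-elements estimator for the predictors $XT$ and transforming back. Our constructions are unweighted selections. Our lower bounds allow every $Z$ with $\nnz(Z)\le s$.

Let $g$ be standard normal. For $0<\rho<1$, put
\[
\psi(\rho)=E(g^2;|g|>t),\qquad\text{where }\pr(|g|>t)=\rho.
\]
As $t\to0$, we have $1-\rho\sim(2/\pi)^{1/2}t$ and $1-\psi(\rho)\sim\pi(1-\rho)^3/6$. Hence
\begin{equation}\label{eq:rhoeps}
\rho_\epsilon:=\psi^{-1}\Big(\frac1{1+\epsilon}\Big)=1-\{1+o(1)\}\Big(\frac{6\epsilon}{\pi}\Big)^{1/3}\qquad(\epsilon\to0).
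\end{equation}
Table~\ref{tab:psi} lists some values.

\begin{table}[ht]
\centering
\caption{The efficiency $\psi(\rho)$ and the corresponding error factors $1+\epsilon$.}
\label{tab:psi}
\medskip
\begin{tabular}{lccccc}
\toprule
Fraction kept, $\rho$ & 0.01 & 0.10 & 0.25 & 0.50 & 0.75\\
\midrule
$\psi(\rho)$ & 0.084 & 0.439 & 0.724 & 0.929 & 0.992\\
Factor for elements, $1/\psi(\rho)$ & 11.8 & 2.28 & 1.38 & 1.077 & 1.008\\
Factor for rows, $1/\rho$ & 100 & 10 & 4 & 2 & 1.333\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main Algorithm}
After standardization by the leverage scores, a random vector of $\col(X)$ has nearly normal coordinates. This is the phenomenon studied by Diaconis and Freedman (1984), and random rotations are a familiar step in data compression (Suresh et al., 2017). Thresholding one such vector keeps the fraction $\psi(\rho)$ of its squared norm. The difficulty is to keep this fraction in all linear combinations of $p$ thresholded vectors, because the deleted parts may reinforce one another.

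We therefore build the basis one column at a time. A column is accepted only if it does not increase a barrier potential of the kind introduced by Batson et al.\ (2012). Algorithm~\ref{alg} outlines the construction behind Theorem~\ref{th:curve}. Each element is compared with the leverage of its own row, so that rows of large leverage do not absorb the whole budget.

\begin{algorithm}[ht]
\caption{\textsc{Sequential core-elements}$(X,t,\xi)$}\label{alg}
\begin{algorithmic}[1]
\For{$j=1,\ldots,m=\lceil(1-\xi)p\rceil$}
\State Let $\cV=\col(X)\cap\{u_1,\ldots,u_{j-1}\}^\perp$
\State Apply Lemma~\ref{lem:clean} to get a row set $\cI$ and a subspace $\cW\subseteq\cV$, with dimension $d$ and leverage scores $\ell_i$
\Repeat
\State Draw a standard normal vector in $\cW$ and divide it by $d^{1/2}$ to get $x$
\State Set $s_{ij}=1$ if $i\in\cI$ and $|x_i|>t(\ell_i/d)^{1/2}$, and $s_{ij}=0$ otherwise
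\Until{the conditions \eqref{eq:accept} and \eqref{eq:event} hold}
\State Set $u_j=x/\|x\|$
\EndFor
\State Complete $u_1,\ldots,u_m$ to an orthonormal basis $U$ of $\col(X)$, and set $s_{ij}=1$ for $j>m$
\State \textbf{Return} $X^*=S\odot U$
\end{algorithmic}
\end{algorithm}

Deleted parts can reinforce one another when many rows are nearly parallel. For small $\epsilon$, this obstruction can be turned to our advantage. A column that vanishes on one row of a nearly parallel group is small on the whole group, and many of its elements can then be deleted cheaply. Adding such columns gives a guarantee for every design.

\subsection{Theoretical Properties}
\begin{theorem}\label{th:all}
For every $\xi\in(0,1)$ there is $\epsilon_0>0$ with the following property. If $0<\epsilon\le\epsilon_0$ and $n\ge p\ge p_0(\xi,\epsilon)$, then every $X\in\RR^{n\times p}$ of full column rank has an unweighted selection $X^*$ of size at most
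\[
\big\{1-(1-\xi)(6\epsilon/\pi)^{1/3}\big\}\,np
\]
such that $XT$ has orthonormal columns and $\|XT-X^*\|_2^2\le\epsilon/(1+\epsilon)$. Consequently, $\tB=(X^{*\top}X)^{-1}X^{*\top}y$ satisfies
\[
\|y-X\tB\|^2\le(1+\epsilon)\|y-X\hB\|^2\quad\text{for all }y,
\qquad
\var(\tB)\preceq(1+\epsilon)\var(\hB).
\]
\end{theorem}

No assumption is made on the conditioning, sparsity or leverage scores of $X$, or on the ratio $n/p$. To treat all sampling fractions, we measure the concentration of a design by
\[
\gamma(X)=\max\big\{\|v_J\|^2:\ v\in\col(X),\ \|v\|=1,\ |J|\le\lceil n/p\rceil\big\}.
\]
Splitting the rows into $p$ groups shows that $\gamma(X)\ge1/p$. We call a sequence of designs \emph{delocalized} if $\gamma(X)\to0$, which forces $p\to\infty$.

\begin{theorem}\label{th:curve}
For every $\rho\in(0,1)$ and $\xi>0$ there is $\gamma_0>0$ such that every full-rank $X$ with $\gamma(X)\le\gamma_0$ has an unweighted selection $X^*$ of size at most $\rho np$ with
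\[
\eff(X^*)\ge\psi(\rho)-\xi.
\]
In particular, for each fixed $\epsilon>0$, delocalized designs need at most $\{\rho_\epsilon+o(1)\}np$ elements for a $(1+\epsilon)$-relative error for all responses.
\end{theorem}

\begin{remark}
If $n\sum_iv_i^4\le M\|v\|^4$ for all $v\in\col(X)$, the Cauchy--Schwarz inequality gives $\gamma(X)\le(2M/p)^{1/2}$. It therefore suffices that the empirical kurtosis is $o(p)$ uniformly over directions. The condition depends only on $\col(X)$ and places no restriction on the condition number.
\end{remark}

For the determinant criterion, delocalization is unnecessary and the original selection rule suffices.

\begin{theorem}\label{th:det}
Let $\rho\in(0,1)$, $\xi>0$ and $p\ge p_0(\rho,\xi)$. For every full-rank $X$ there is an invertible $T$ such that keeping the $\lceil\rho n\rceil$ elements of largest magnitude in each column of $XT$ gives
\[
\big\{\det\var(\hB)/\det\var(\tB)\big\}^{1/p}\ge\psi(\rho)-\xi.
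\]
\end{theorem}

\section{Optimality of Core-Elements}\label{sec:opt}
\subsection{Worst-Case Efficiency}
Suppose that the rows of $X$ are independent copies of a vector $x\in\RR^p$ satisfying the following condition.
\begin{enumerate}
\item[(H)] $x=\tau\odot g$, where $g\sim N(0,I_p)$ and $\tau\in[0,\infty)^p$ is independent of $g$. The coordinates of $\tau$ are identically distributed, possibly dependent, and satisfy $E(\tau_1^2)=1$.
\end{enumerate}
Up to scale, (H) covers uncorrelated normal predictors and uncorrelated multivariate $t$ predictors of finite variance. It still holds when their elements are set to zero independently with a common probability. Let $t\ge0$ be the smallest number with $\pr(|x_1|>t)\le\rho$, and put $\Psi(\rho)=E(x_1^2;|x_1|>t)$.

\begin{theorem}\label{th:opt}
Assume (H). Let $p$ be fixed, $n\to\infty$ and $r/n\to\rho\in(0,1)$. Let $X^*$ keep the $r$ elements of largest magnitude in each column of $X$. Then, almost surely,
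\[
\lim_{n\to\infty}\eff(X^*)=\lim_{n\to\infty}\ \sup_{Z\in\RR^{n\times p}:\ \nnz(Z)\le rp}\eff(Z)=\Psi(\rho).
\]
\end{theorem}

The competitors may use arbitrary values and distribute their budget unevenly among columns. The supremum depends only on $\col(X)$. It therefore tends to $\psi(\rho)$ for centered normal predictors with any non-singular covariance matrix.

\begin{remark}\label{rem:sharp}
For every $p$, normal designs thus need $\{\rho_\epsilon-o(1)\}np$ non-zero elements as $n\to\infty$. By \eqref{eq:rhoeps}, the constant in Theorem~\ref{th:all} is optimal. The proof of Theorem~\ref{th:opt} also gives $\limsup_n\gamma(X)\le\psi(1/p)$ for these designs, and $\psi(1/p)\to0$ as $p\to\infty$. Hence $\psi$ cannot be replaced by a larger function in Theorem~\ref{th:curve}.
\end{remark}

\subsection{Total Information}
Under normal errors, the information about $\beta$ in $Z^\top y$ is $X^\top P_ZX/\sigma^2$. For $N(0,I_p)$ predictors, core-elements gives $X^\top P_{X^*}X/n\to\psi(\rho)I_p$, and Theorem~\ref{th:opt} says that the smallest eigenvalue cannot be increased. One might expect the same of the trace. This is not so.

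\begin{theorem}\label{th:trace}
There are $p$ and $\rho\in(0,1)$ such that, for independent $N(0,I_p)$ rows, one can construct $Z\in\RR^{n\times p}$ satisfying, almost surely,
\[
\limsup_{n\to\infty}\frac{\nnz(Z)}{np}\le\rho,
\qquad
\liminf_{n\to\infty}\frac{\tr(X^\top P_ZX)}{np}>\psi(\rho).
\]
\end{theorem}

The proof exhibits a basis of nearly parallel vectors in which white noise has better sparse approximations than in an orthonormal basis. The improvement that we establish is small.

\section{Discussion}
We determined the worst-case size of $(1+\epsilon)$-core-elements in large dimension. The result is sharp to leading order as $\epsilon\to0$ for arbitrary designs, and sharp at every fixed $\epsilon$ for delocalized designs. In both cases, unweighted selection in a suitable basis does as well as arbitrary sparse matrices. An advantage of elements over rows thus requires no sparsity in $X$, which is consistent with the experiments of Li et al.\ (2022).

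Three questions remain. First, we have not proved Theorem~\ref{th:curve} without delocalization, and we do not know whether it is true. Second, for normal predictors, thresholding is optimal for the smallest eigenvalue of the information but not always for its trace. Its exact optimality under the intermediate A- and D-criteria is open, so we do not claim that Theorem~\ref{th:det} is sharp. Third, once $X^*$ and $(X^{*\top}X)^{-1}$ are stored, each new response costs $O(s+p^2)$ operations, but we have no input-sparsity algorithm for finding the basis.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Technical details}
\subsection{Proof of Lemma~\ref{lem:equiv}}
\begin{proof}
Let $U$ be an orthonormal basis of $\col(X)$. Replacing $Z$ by $Z(U^\top Z)^{-1}$ changes neither $\tB$ nor $\eff(Z)$. We may thus assume that $Z=U+N$ with $U^\top N=0$. Then $X\tB=P_Xy+UN^\top y$. With $e=y-P_Xy$, we obtain
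\[
\|y-X\tB\|^2=\|e\|^2+\|N^\top e\|^2,\qquad
\var(U^\top X\tB)=\sigma^2(I_p+N^\top N).
\]
Also $\var(U^\top X\hB)=\sigma^2I_p$ and $\eff(Z)=1/(1+\|N\|_2^2)$. Each of (a)--(c) is therefore equivalent to $\|N\|_2^2\le\epsilon$.

For the last claim, let $b$ be a unit vector. The vector $(U-L)b$ lies within distance $\|L\|_2<1$ of the unit vector $Ub\in\col(X)$. It is non-zero, and the sine of its angle with $Ub$ is at most $\|L\|_2$.
\end{proof}

\subsection{Auxiliary lemmas}
The first lemma disposes of rows of very small leverage.

\begin{lemma}\label{lem:clean}
Let $\cV\subseteq\RR^n$ have dimension $D\ge1$, and let $\theta>0$. There are a subspace $\cW\subseteq\cV$ of dimension $d\ge D/2$ and a set $\cI$ of rows such that the leverage scores of $\cW$ satisfy $\ell_i\ge\theta d/n$ for $i\in\cI$, and $\|x_{\cI^c}\|^2\le2\theta\|x\|^2$ for all $x\in\cW$.
\end{lemma}

\begin{proof}
Start with $\cW=\cV$ and $\cI=\{1,\ldots,n\}$, and follow the quantity $q=\sum_{i\notin\cI}\ell_i\ge0$. Repeat the following two moves while either is possible.

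If $\ell_i<\theta D/n$ for some $i\in\cI$, remove $i$ from $\cI$. This raises $q$ by less than $\theta D/n$. If a unit vector $x\in\cW$ has $\|x_{\cI^c}\|^2>2\theta$, replace $\cW$ by $\cW\cap x^\perp$. This lowers $q$ by more than $2\theta$.

The total rise is less than $\theta D$, so the second move occurs fewer than $D/2$ times.
\end{proof}

We use the following notation for a $d$-dimensional subspace $\cW$ with projector $Q$ and leverage scores $\ell_i$. Let $x\sim N(0,Q/d)$, so that $\|x\|^2$ has mean $1$ and variance $2/d$. For rows of positive leverage, put
\[
h_i=(d/\ell_i)^{1/2}x_i,\qquad c_{ik}=Q_{ik}/(\ell_i\ell_k)^{1/2}.
\]
The $h_i$ are standard normal with correlations $c_{ik}$. The number $\ell_kc_{ik}^2$ is the squared $k$th coordinate of the unit vector $Qe_i/\ell_i^{1/2}\in\cW$, where $e_i$ is the $i$th coordinate vector. In particular,
\begin{equation}\label{eq:one}
\sum_k\ell_kc_{ik}^2=1.
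\end{equation}
Given a set $A$ of rows of positive leverage and a function $f$, let $f_A(x)$ be the vector with coordinates $(\ell_i/d)^{1/2}f(h_i)$ on $A$ and zeros elsewhere.

\begin{lemma}\label{lem:gauss}
Let $g$ be standard normal and suppose that $Ef^2(g)<\infty$. Let $K(c)=E\{f(g)f(g')\}$, where $(g,g')$ is a standard normal pair with correlation $c$.
\begin{enumerate}[(a)]
\item If $f$ is even and $w_i\ge0$, then $\var\{\sum_{i\in A}w_if(h_i)\}\le d\,\var\{f(g)\}\max_{i\in A}(w_i/\ell_i)^2$.
\item If $f$ is odd, put $b=E\{gf(g)\}$ and $K_1(c)=K(c)-b^2c$. For $0<c_0<1$,
\[
d\,\|\var f_A(x)\|_2\le b^2+\frac{K_1(c_0)}{c_0^2}+K_1(1)\max_{i\in A}\sum_{k\in A:\,|c_{ik}|>c_0}\ell_kc_{ik}^2 .
\]
Moreover, $0\le K_1(c_0)\le K_1(1)c_0^3$.
\item If $f$ is odd, then $d\,\|\var f_A(x)\|_2\le K(1)\max\{\|v_A\|^2:v\in\cW,\ \|v\|=1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Hermite expansion shows that $K$ is a power series with non-negative coefficients and has the same parity as $f$.

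(a) The covariance of $f(h_i)$ and $f(h_k)$ is at most $c_{ik}^2\var\{f(g)\}$. Now use $\sum_{i,k}\ell_i\ell_kc_{ik}^2=d$.

(b) On $A\times A$, the matrix $d\var f_A(x)$ has elements $b^2Q_{ik}+(\ell_i\ell_k)^{1/2}K_1(c_{ik})$. The first part has norm at most $b^2$. By the Schur test with weights $\ell_k^{1/2}$, the second has norm at most $\max_{i\in A}\sum_{k\in A}\ell_k|K_1(c_{ik})|$. Only odd powers of degree at least three occur in $K_1$, so $|K_1(c)|/|c|^3$ and $|K_1(c)|/c^2$ are non-decreasing in $|c|$. Split the sum at $|c_{ik}|=c_0$ and apply \eqref{eq:one}.

(c) The same matrix is the element-wise product of $(Q_{ik})_{i,k\in A}$ and $(K(c_{ik})/c_{ik})_{i,k\in A}$, where $K(c)/c$ is read as a power series. The latter matrix is positive semi-definite with diagonal $K(1)$. By the Schur product theorem, the norm of the product is at most $K(1)\|(Q_{ik})_{i,k\in A}\|_2$.
\end{proof}

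The third lemma applies the barrier argument of Batson et al.\ (2012) to the off-diagonal part of a Gram matrix.

\begin{lemma}\label{lem:barrier}
Let $a>0$ and $0<\xi\le1$. Vectors $v_1,\ldots,v_m$ are to be chosen in turn. Suppose that at each step, whatever the earlier choices, we may choose any realization of a random vector $v$ with
\[
\|v\|^2\le a,\qquad\|E(vv^\top)\|_2\le\frac{\xi^2a}{24m}.
\]
Then the choices can be made so that $V=(v_1,\ldots,v_m)$ satisfies $\|V\|_2^2\le(1+\xi)a$.
\end{lemma}

\begin{proof}
Put $\lambda_j=(1+j/m)\xi a/2$. Let $O_j$ be the $m\times m$ matrix with elements $v_i^\top v_k$ for distinct $i,k\le j$, and zeros elsewhere. We maintain
\[
O_j\prec\lambda_jI,\qquad\tr(\lambda_jI-O_j)^{-1}\le m/\lambda_0,
\]
which holds for $j=0$. At step $j$, put $\lambda=\lambda_j$, $R=(\lambda I-O_{j-1})^{-1}$ and
\[
\Delta=\tr(\lambda_{j-1}I-O_{j-1})^{-1}-\tr R\ \ge\ (\lambda_0/m)\tr R^2.
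\]
Since $\tr O_{j-1}=0$, we have $\tr R\ge m/\lambda$. Hence $\tr R^2\ge(\tr R)^2/m\ge(\tr R)/\lambda$.

For a candidate $v$, let $w=(v_1^\top v,\ldots,v_{j-1}^\top v,0,\ldots,0)^\top$. The Gram matrix of the earlier vectors has norm at most $a+\lambda_{j-1}\le2a$. Thus $E(ww^\top)\preceq\{\lambda_0^2/(3m)\}I$, and
\[
E\{w^\top(R^2+R/\lambda+\Delta R)w\}\le\frac{\lambda_0^2}{3m}\Big(\frac{2m\Delta}{\lambda_0}+\frac{m\Delta}{\lambda_0}\Big)=\lambda_0\Delta<\lambda\Delta.
\]
With positive probability, therefore,
\begin{equation}\label{eq:accept}
w^\top R^2w+w^\top Rw/\lambda<\Delta(\lambda-w^\top Rw).
\end{equation}
Choose such a candidate. The Schur complement $\lambda-w^\top Rw$ is positive, so $O_j\prec\lambda I$. Block inversion gives
\[
\tr(\lambda I-O_j)^{-1}=\tr R+\frac{w^\top R^2w+w^\top Rw/\lambda}{\lambda-w^\top Rw}\le\tr R+\Delta\le m/\lambda_0.
\]
At the end, $V^\top V\preceq aI+O_m\preceq(1+\xi)aI$.
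\end{proof}

\subsection{Proof of Theorem~\ref{th:all}}
For $t>0$, write $\delta=\pr(|g|\le t)$ and $a=E(g^2;|g|\le t)$. As $t\to0$, we have $\delta\asymp t$ and $a\sim\pi\delta^3/6$. The main step is to produce one column in an arbitrary subspace.

\begin{lemma}\label{lem:column}
Let $\xi,\zeta\in(0,1/4)$, $0<t\le t_0(\xi,\zeta)$ and $D\ge D_0(\xi,\zeta,t)$. For every $D$-dimensional subspace $\cV\subseteq\RR^n$, there are a random unit vector $u\in\cV$ and a random row set $J$ such that
\[
|J|\ge(1-2\xi)\delta n,\qquad\|u_J\|^2\le(1+\xi)a
\]
always hold, and $\|E(u_Ju_J^\top)\|_2\le24\zeta a/D$.
\end{lemma}

\begin{proof}
Implied constants may depend on $\xi$ and $\zeta$. Apply Lemma~\ref{lem:clean} with $\theta=t^4=o(a)$ to obtain $\cW$ and $\cI$. Put $\omega=t^{3/4}$ and $c_0=\cos\omega$.

Call $i,k\in\cI$ \emph{neighbours} if $|c_{ik}|>c_0$, that is, if the lines spanned by $Qe_i$ and $Qe_k$ form an angle less than $\omega$. Each row of $\cI$ is its own neighbour. Call a row \emph{crowded} if the leverage scores of its neighbours sum to more than $\zeta$.

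\medskip\noindent\emph{Case 1: at most $\xi n$ rows are crowded.}
Let $A$ consist of the rows of $\cI$ that are not crowded, and put
\[
J=\cI^c\cup\{i\in A:|h_i|\le t\}.
\]
Then $x_J=x_{\cI^c}+f_A(x)$, where $f(h)=h1\{|h|\le t\}$. We have $E|J|\ge(1-\xi)\delta n$ and $E\|f_A(x)\|^2\le a$. By Lemma~\ref{lem:gauss}(a), the variance of $|J|/n$ is at most $1/(\theta^2d)$, and that of $\|f_A(x)\|^2$ is $O(1/d)$. For small $t$ and then large $D$, the event
\[
|J|\ge(1-2\xi)\delta n,\qquad\|x\|^2\ge1/2,\qquad\|x_J\|^2\le(1+\xi)a\|x\|^2
\]
therefore has probability at least $1/2$.

In Lemma~\ref{lem:gauss}(b), we have $b=a$ and $K_1(1)\le a$. Bounding the bivariate normal density by its maximum gives
\[
K_1(c_0)\le K(c_0)\le\frac{t^4}{2\pi\sin\omega}=O(t^{13/4})=o(a).
\]
No row of $A$ is crowded, so $d\|\var f_A(x)\|_2\le2\zeta a$ for small $t$. Also $d\|\var x_{\cI^c}\|_2\le2\theta\le\zeta a$. The norm of a positive semi-definite block matrix is at most the sum of the norms of its diagonal blocks. Hence $\|E(x_Jx_J^\top)\|_2\le3\zeta a/d$.

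Condition on the event above and set $u=x/\|x\|$. This multiplies the last bound by at most $4$. Since $d\ge D/2$, the claim follows.

\medskip\noindent\emph{Case 2: more than $\xi n$ rows are crowded.}
Take a maximal family of crowded rows with pairwise disjoint neighbourhoods, and call its members centers. The leverage scores sum to $d$, so there are at most $d/\zeta$ centers. By maximality, each crowded row can be assigned to a center within angle $2\omega$. Keep the $\lfloor d/2\rfloor$ centers with the most assigned rows, or all centers if there are fewer. The rows assigned to them form a set $H$ with $|H|\ge\xi\zeta n/3$.

Let $\cW_1$ consist of the vectors of $\cW$ that vanish at the kept centers. Its dimension is at least $d/2$. A row $k\in H$ has leverage at most $\ell_k\sin^2(2\omega)\le4\omega^2\ell_k$ in $\cW_1$. The quadratic form $\|v_H\|^2$ on $\cW_1$ thus has trace at most $4\omega^2d$, and at most $d/4$ of its eigenvalues exceed $16\omega^2$. So there is a subspace $\cW_2\subseteq\cW_1$ of dimension $d_2\ge d/4$ with
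\begin{equation}\label{eq:quiet}
\|v_H\|^2\le16\omega^2\|v\|^2\qquad(v\in\cW_2).
\end{equation}

Now let $x$, $\ell_i$ and $h_i$ refer to $\cW_2$. Choose $t'$ with $\pr(|g|\le t')=6\delta/(\xi\zeta)$. Then $t'=O(t)$ and $E(g^2;|g|\le t')=O(a)$. Put
\[
J=\{i\in H:\ \ell_i=0\text{ or }|h_i|\le t'\}.
\]
Since $E|J|\ge2\delta n$ and $|J|\le n$, we have $\pr(|J|\ge\delta n)\ge\delta$. Rows with $\ell_i=0$ have $x_i=0$. Hence \eqref{eq:quiet} and Lemma~\ref{lem:gauss}(a) and (c) give
\[
E\|x_J\|^2=O(\omega^2a),\qquad\var\|x_J\|^2=O(1/D),\qquad\|E(x_Jx_J^\top)\|_2=O(\omega^2a/D).
\]
For small $t$ and then large $D$, the event
\[
|J|\ge\delta n,\qquad\|x\|^2\ge1/2,\qquad\|x_J\|^2\le a/2
\]
has probability at least $\delta/2$. Condition on it and set $u=x/\|x\|$. Then $\|u_J\|^2\le a$ and
\[
\|E(u_Ju_J^\top)\|_2=O\{\omega^2a/(\delta D)\}=O(t^{1/2}a/D),
\]
which is at most $24\zeta a/D$ for small $t$.
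\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:all}]
Fix $\xi<1/4$, put $\zeta=\xi^3/576$, and choose $t$ so that $(1+\xi)^2a=\epsilon/(1+\epsilon)$. Then $t\le t_0(\xi,\zeta)$ for small $\epsilon$. Let $m=\lceil(1-\xi)p\rceil$.

At step $j\le m$, apply Lemma~\ref{lem:column} to $\col(X)\cap\{u_1,\ldots,u_{j-1}\}^\perp$. Its dimension exceeds $\xi p$, which is at least $D_0$ for large $p$. The candidate $v=u_J$ satisfies
\[
\|v\|^2\le(1+\xi)a,\qquad\|E(vv^\top)\|_2\le\frac{24\zeta a}{\xi p}\le\frac{\xi^2a}{24m}.
\]
By Lemma~\ref{lem:barrier}, the pairs $(u_j,J_j)$ can be chosen so that $\|V\|_2^2\le(1+\xi)^2a=\epsilon/(1+\epsilon)$.

Complete $u_1,\ldots,u_m$ to an orthonormal basis $U=XT$. Form $X^*$ by deleting the elements indexed by $J_j$ from column $j$, for each $j\le m$. Then $\|U-X^*\|_2=\|V\|_2$, and Lemma~\ref{lem:equiv} gives both guarantees.

The deleted fraction is at least $(1-\xi)(1-2\xi)\delta$. As $\epsilon\to0$, we have $\delta\sim(1+\xi)^{-2/3}(6\epsilon/\pi)^{1/3}$. For small $\epsilon$, the fraction is therefore at least $(1-4\xi)(6\epsilon/\pi)^{1/3}$. Replacing $\xi$ by $\xi/4$ completes the proof.
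\end{proof}

\subsection{Proof of Theorem~\ref{th:curve}}
\begin{proof}
Write $\gamma=\gamma(X)$ and $\psi=\psi(\rho)$, and fix $0<\xi<\psi$. Limits refer to $\gamma\to0$ and are uniform over designs and subspaces. Choose $t$ with $\pr(|g|>t)=\rho$, and let
\[
f(h)=h1\{|h|>t\}-\psi h.
\]
Then $E\{gf(g)\}=0$ and $Ef^2(g)=\psi(1-\psi)$.

\emph{One column.} Let $\cV\subseteq\col(X)$ have dimension at least $\xi p$. Apply Lemma~\ref{lem:clean} with $\theta=\gamma^{1/4}$, so that $d\ge\xi p/2$. Let $z$ keep the coordinates of $x$ with $i\in\cI$ and $|h_i|>t$. Then
\[
e:=z-\psi x=f_\cI(x)-\psi x_{\cI^c}.
\]
Apply Lemma~\ref{lem:gauss}(b) with $c_0=\theta$. For $i\in\cI$, each $k\in\cI$ with $|c_{ik}|>\theta$ contributes at least $\theta^3d/n$ to the sum \eqref{eq:one}. There are thus at most $2n/(\theta^3\xi p)$ such $k$. Their contributions are squared coordinates of a unit vector of $\col(X)$. Splitting them into groups of at most $\lceil n/p\rceil$ rows gives
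\[
\sum_{k\in\cI:\,|c_{ik}|>\theta}\ell_kc_{ik}^2\le\Big\lceil\frac2{\theta^3\xi}\Big\rceil\gamma=o(1).
\]
Also $K_1(\theta)/\theta^2\le\theta$ and $d\|\var x_{\cI^c}\|_2\le2\theta$. It follows that
\[
\|E(ee^\top)\|_2=o(1/p),\qquad E\|P_Xe\|^2\le p\|E(ee^\top)\|_2=o(1).
\]

By Lemma~\ref{lem:gauss}(a), $\|e\|^2\le\psi(1-\psi)+o_P(1)$. The same lemma shows that $\nnz(z)/n$, whose mean is at most $\rho$, has variance at most $1/(\theta^2d)$. This tends to zero because $\gamma\ge1/p$. Put $v=(I+P_X/\xi)e/\|x\|$. With probability tending to one,
\begin{equation}\label{eq:event}
\nnz(z)\le(\rho+\xi)n,\qquad\|x\|^2\ge1/2,\qquad\|v\|^2\le(1+\xi)\psi(1-\psi).
\end{equation}
Conditionally on \eqref{eq:event}, we still have $\|E(vv^\top)\|_2=o(1/p)$.

\emph{All columns.} Let $m=\lceil(1-\xi)p\rceil$. At step $j\le m$, use $\cV=\col(X)\cap\{u_1,\ldots,u_{j-1}\}^\perp$, set $u_j=x/\|x\|$, and take $z/\|x\|$ as column $j$ of $X^*$. For small $\gamma$, Lemma~\ref{lem:barrier} yields choices with
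\[
\|V\|_2^2\le(1+\xi)^2\psi(1-\psi)\le1.
\]
Complete the orthonormal basis $U$ and keep its last $p-m$ columns in full. The selection has size at most $(\rho+2\xi)np$.

Multiplying these last columns by $\psi$ does not change the efficiency. It turns $X^*$ into $\psi U+N$, where $(I+P_X/\xi)N=(V,0)$. Hence $\|P_XN\|_2\le\xi$ and $\|(I-P_X)N\|_2\le\|V\|_2$. Consequently,
\[
\eff(X^*)\ge\frac{(\psi-\xi)^2}{(\psi-\xi)^2+(1+\xi)^2\psi(1-\psi)}.
\]
The right-hand side tends to $\psi$ as $\xi\to0$. Since $\psi(\cdot)$ is continuous, the theorem follows by starting from a slightly smaller $\rho$ and a sufficiently small $\xi$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:det}}
\begin{proof}
We may assume that $\xi<\psi(\rho)$. For a unit vector $u$, let $u^*$ keep its $\lceil\rho n\rceil$ coordinates of largest magnitude. Always $\|u^*\|^2\ge\rho$.

We claim that every subspace of dimension at least some $D_0(\rho,\xi)$ contains a unit vector with $\|u^*\|^2\ge\psi(\rho)-\xi/2$. Choose $\rho'<\rho$ and $\theta>0$ with $(1-2\theta)\psi(\rho')>\psi(\rho)-\xi/2$, and apply Lemma~\ref{lem:clean}. Then $\sum_{i\in\cI}\ell_i\ge(1-2\theta)d$. Let $J=\{i\in\cI:|h_i|>t'\}$, where $\pr(|g|>t')=\rho'$. We have $E|J|\le\rho'n$ and $E\|x_J\|^2\ge(1-2\theta)\psi(\rho')$. The variances of $|J|/n$, $\|x_J\|^2$ and $\|x\|^2$ tend to zero as $d\to\infty$, by Lemma~\ref{lem:gauss}(a). This proves the claim.

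Now proceed greedily, as in the Dvoretzky--Rogers lemma. Choose a unit vector $u_j\in\col(X)$, orthogonal to $u_1^*,\ldots,u_{j-1}^*$, that maximizes $\|u_j^*\|$. The admissible subspace has dimension at least $p-j+1$. The matrix $(u_i^{*\top}u_j)$ is triangular with positive diagonal, so $(u_1,\ldots,u_p)=XT$ for an invertible $T$.

The distance from $P_Xu_j^*$ to the span of $P_Xu_1^*,\ldots,P_Xu_{j-1}^*$ is at least $u_j^\top u_j^*=\|u_j^*\|^2$. Hadamard's inequality now gives
\[
\frac{\det\var(\hB)}{\det\var(\tB)}=\frac{\det(X^{*\top}P_XX^*)}{\det(X^{*\top}X^*)}\ge\prod_{j=1}^p\|u_j^*\|^2\ge\rho^{D_0}\{\psi(\rho)-\xi/2\}^p.
\]
Take $p$th roots and let $p$ be large.
\end{proof}

\subsection{Proof of Theorem~\ref{th:opt}}
\begin{proof}
The law of $|x_1|$ has a positive density on $(0,\infty)$ and possibly an atom at zero. Thus either $t=0$ or $\pr(|x_1|>t)=\rho$. In both cases,
\[
\Psi(\rho)=t^2\rho+E(x_1^2-t^2)_+.
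\]

\emph{Upper bound.} Suppose that $\nnz(Z)\le rp$ and $\eff(Z)>0$. Some column $z\ne0$ of $Z$ has a support $J$ with $|J|\le r$. Writing $x^{(i)}$ for the rows of $X$, we get
\[
\eff(Z)\le\frac{\|P_Xz\|^2}{\|z\|^2}\le\max_{\|b\|=1}\frac{\|(Xb)_J\|^2}{\|Xb\|^2}
\le\max_{\|b\|=1}\frac{rt^2+\sum_i\{(b^\top x^{(i)})^2-t^2\}_+}{\sum_i(b^\top x^{(i)})^2}.
\]
The summands are continuous in $b$ and dominated by $\|x^{(i)}\|^2$. By the uniform strong law, the right-hand side converges almost surely to $t^2\rho+\max_bE\{(b^\top x)^2-t^2\}_+$.

Given $\tau$, the variable $(b^\top x)^2$ has the law of $g_1^2\sum_jb_j^2\tau_j^2$. As in the study of normal mixtures by Eskenazis et al.\ (2018), convexity gives
\[
E\{(b^\top x)^2-t^2\}_+\le\sum_jb_j^2E(\tau_j^2g_1^2-t^2)_+=E(x_1^2-t^2)_+.
\]
The limit is therefore at most $\Psi(\rho)$. For $p\ge2$, the same calculation with $r=\lceil n/p\rceil$ gives the bound on $\gamma(X)$ in Remark~\ref{rem:sharp}.

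\emph{Attainment.} Let $X^\circ$ keep the elements of magnitude greater than $t$. The $r$th largest magnitude in each column converges almost surely to $t$. Since $E(x_1^2;|x_1|=t)=0$, it follows that $\|X^*-X^\circ\|_F^2=o(n)$. The law of $x$ is invariant under changes of sign of individual coordinates, so the strong law gives
\[
X^\top X/n\to I_p,\qquad X^{\circ\top}X/n\to\Psi(\rho)I_p,\qquad X^{\circ\top}X^\circ/n\to\Psi(\rho)I_p.
\]
The same limits hold for $X^*$, and hence $\eff(X^*)\to\Psi(\rho)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:trace}}
\begin{proof}
\emph{Reduction.} For a basis $d_1,\ldots,d_p$ of $\RR^p$, let $P_J$ project onto the span of $\{d_j:j\in J\}$. For $x\sim N(0,I_p)$, put
\[
F=\max_J\big(\|P_Jx\|^2-t^2|J|\big)\ge0.
\]
It suffices to find $p$, $t$ and a basis with
\begin{equation}\label{eq:beat}
E(F)>pE(g^2-t^2)_+.
\end{equation}
Indeed, let $J(x)$ be a maximizer and put $\rho=E|J(x)|/p$. Then
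\[
E\|P_{J(x)}x\|^2>p\{E(g^2-t^2)_++t^2\rho\}\ge p\psi(\rho),
\]
which also forces $0<\rho<1$. Let row $i$ of $Z$ contain the coefficients of $P_{J(x^{(i)})}x^{(i)}$ in the basis, and let $B=(d_1,\ldots,d_p)$. Since $\|X-P_ZX\|_F\le\|X-ZB^\top\|_F$, we have $\tr(X^\top P_ZX)\ge\sum_i\|P_{J(x^{(i)})}x^{(i)}\|^2$. The strong law then proves the theorem.

\emph{The basis.} Take $d_j=e_0+\eta e_j$ in $\RR^{p+1}$, and identify their span with $\RR^p$. Realize $x$ as the projection of a standard normal vector $(g_0,\ldots,g_p)$ onto this span. For $J\ne\varnothing$, the span of $\{d_j:j\in J\}$ is the orthogonal sum of the line through $e_0+\eta|J|^{-1}\sum_{j\in J}e_j$ and the vectors supported on $J$ with zero sum. As $\eta\to0$,
\[
\|P_Jx\|^2\to g_0^2+\sum_{j\in J}g_j^2-\frac1{|J|}\Big(\sum_{j\in J}g_j\Big)^2.
\]
By dominated convergence, it suffices to prove \eqref{eq:beat} for the resulting limit $F_0$ of $F$.

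Fix $\mu>0$, let $p\to\infty$, and choose $t$ so that $p\pr(g>t)=\mu$. The right-hand side of \eqref{eq:beat} tends to $4\mu$. Let $g_i^+$ and $-g_i^-$ be the $i$th largest and $i$th smallest of $g_1,\ldots,g_p$. By the Poisson limit for extremes, $g_i^\pm-t\to0$ in probability and, jointly for finitely many $i$,
\[
(g_i^\pm)^2-t^2\to2\log(\mu/A_i^\pm)\quad\text{in distribution}.
\]
Here $(A_i^+)$ and $(A_i^-)$ are the arrival times of two independent Poisson processes of unit rate.

Put $Y_i=(A_i^+A_i^-)^{1/2}$, which increases with $i$. Consider the sets $J$ formed by the $k$ largest and the $k$ smallest $g_j$. For fixed $k$, we have $\sum_{j\in J}g_j\to0$ in probability. Apply Fatou's lemma to the maximum over $0\le k\le k_0$, and then let $k_0\to\infty$. This gives
\begin{equation}\label{eq:fatou}
\liminf_{p\to\infty}E(F_0)\ge\pr(Y_1<\mu)+4G(\mu),\qquad G(\mu)=\sum_{i\ge1}E\log_+(\mu/Y_i).
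\end{equation}

\emph{Evaluation.} For $1<\Re z<2$, Gauss's hypergeometric summation formula gives
\[
M(z):=\sum_{i\ge1}E(Y_i^{-z})=\sum_{i\ge1}\frac{\Gamma(i-z/2)^2}{\Gamma(i)^2}=\frac{\Gamma(1-z/2)^2\,\Gamma(z-1)}{\Gamma(z/2)^2}.
\]
By Mellin inversion,
\[
G(\mu)=\frac1{2\pi\mathrm i}\int_{\Re z=3/2}\mu^zM(z)z^{-2}\,dz.
\]
Stirling's formula shows that $M$ decays exponentially in vertical strips, so we may move the contour to $\Re z=-3/2$. We cross simple poles at $z=1$, $0$ and $-1$, with residues $\mu$, $-1/4$ and $1/(32\mu)$. Hence
\[
G(\mu)=\mu-\frac14+\frac1{32\mu}+O(\mu^{-3/2}).
\]
Finally, $\pr(Y_1\ge\mu)\le2e^{-\mu}$. The lower bound in \eqref{eq:fatou} is therefore $4\mu+1/(8\mu)+O(\mu^{-3/2})$, which exceeds $4\mu$ for large $\mu$. Taking $p$ large and then $\eta$ small proves \eqref{eq:beat}.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

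Achlioptas, D. and F. McSherry (2007). Fast computation of low-rank matrix approximations. \emph{Journal of the ACM 54}(2), Article 9.

Batson, J., D. A. Spielman, and N. Srivastava (2012). Twice-Ramanujan sparsifiers. \emph{SIAM Journal on Computing 41}(6), 1704--1721.

Boutsidis, C., P. Drineas, and M. Magdon-Ismail (2013). Near-optimal coresets for least-squares regression. \emph{IEEE Transactions on Information Theory 59}(10), 6880--6892.

Braverman, V., R. Krauthgamer, A. R. Krishnan, and S. Sapir (2021). Near-optimal entrywise sampling of numerically sparse matrices. In \emph{Conference on Learning Theory}, pp.\ 759--773.

Diaconis, P. and D. Freedman (1984). Asymptotics of graphical projection pursuit. \emph{The Annals of Statistics 12}(3), 793--815.

Eskenazis, A., P. Nayar, and T. Tkocz (2018). Gaussian mixtures: entropy and geometric inequalities. \emph{The Annals of Probability 46}(5), 2908--2945.

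Li, M., J. Yu, T. Li, and C. Meng (2022). Core-elements for large-scale least squares estimation. arXiv:2206.10240.

Ma, P., M. W. Mahoney, and B. Yu (2015). A statistical perspective on algorithmic leveraging. \emph{Journal of Machine Learning Research 16}, 861--911.

Suresh, A. T., F. X. Yu, S. Kumar, and H. B. McMahan (2017). Distributed mean estimation with limited communication. In \emph{International Conference on Machine Learning}, pp.\ 3329--3337.

Szyld, D. B. (2006). The many proofs of an identity on the norm of oblique projections. \emph{Numerical Algorithms 42}, 309--323.

Wang, H., M. Yang, and J. Stufken (2019). Information-based optimal subdata selection for big data linear regression. \emph{Journal of the American Statistical Association 114}(525), 393--405.

Wang, R., Y. Ouyang, P. Yu, and W. Xu (2023). A fast and accurate estimator for large scale linear model via data averaging. \emph{Advances in Neural Information Processing Systems 36}, 34917--34927.

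Yang, M., W. Zheng, J. Stufken, M.-C. Chang, T. Tian, and X. Wang (2026). Nearly optimal subdata selection. arXiv:2604.23930.

\endgroup
\end{document}
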